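# The Price of Worker Selection: Optimal Convergence Exponents for Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) over the air, a server chooses a power scaling factor for each model entry and leaves out the workers whose channels cannot support it. Existing analyses convert the excluded fraction and the receiver noise into an error floor for one algorithm. We show that, with many workers, these two quantities govern the best possible linear convergence rate. Our main tool is a new converse. A channel use from which fading excludes a fraction $p$ of the workers is worth at most $\frac12\log(1/p)$ nats of precision in their sum, at any fixed transmit power. This holds for nonlinear codes, with perfect feedback and a scheduler that sees all current channels, for horizons up to nearly the number of workers. We also give a code that attains the bound as the power grows, using only local channel knowledge. Consequently, if each worker is blocked with probability $p$ and a round has one channel use per model entry, the optimal per-round contraction of the loss is never below $p$ and tends to $p$ at high power. For Rayleigh and related fading laws, we find the optimal exponent of selection-based transmission to leading order.

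## I. Introduction

Aggregation over the air lets many workers upload their updates on the same channel resources. Their signals must arrive with a common scale. Under a peak power limit, a large scale suppresses noise but excludes workers with weak channels.

Fan, Wang, Huo and Tian [1] made this tension an explicit design problem. They bounded the steady-state loss of analog model averaging by a selection term plus a noise term, and minimized the bound entry by entry. Because their bound concerns one uncoded algorithm, it leaves a basic question open: *what does worker selection cost when learning and communication are both designed optimally?*

Point-to-point intuition suggests that the cost is mild. A link that is blocked with probability $p$ loses only a fraction $p$ of its capacity, and more power makes up for the loss. We prove that this intuition fails for aggregation. With many workers, the excluded fraction imposes a ceiling that is independent of the power.

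Our contributions are as follows.

- We prove a **selection inequality** (Theorem 2), which bounds the precision of a sum by the excluded fractions alone. These fractions may be chosen adaptively for each entry. For uncoordinated workers, the inequality holds at every dimension and horizon.
- We construct a **matching code** (Theorem 3). Its rate does not decay with the number of workers, and its delay overhead is polylogarithmic. It needs no feedback and no knowledge of other workers' channels.
- We obtain the **optimal high-power convergence exponent** for smooth, strongly convex FL with arbitrary heterogeneity (Theorem 1). With blockage, the limiting constant is exact among all protocols. For continuous fading, the leading term is exact among selection protocols, defined in Section III.

Section II reviews earlier work, and Section III gives the model. Section IV states the convergence results, and Section V develops the code. Sections VI and VII contain examples and conclusions. The longer proofs are in the appendices.

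## II. Related Work

Truncated channel inversion and error accumulation were used for FL in [2], [3]. Later methods avoid an error floor at polynomial rates: $O(1/T)$ in [4], [5], and $O(1/\sqrt T)$ for non-convex losses in [6]. Jha, Mayekar and Tyagi [7] proved lower bounds over all codes, but for one transmitter, where selection does not arise.

Reliable computation of sums over multiple-access channels was developed by Nazer and Gastpar [8]. For Rayleigh fading with global channel knowledge, Jeon, Wang and Gastpar [9, Theorem 8] came within a gap of the cut-set bound that grows logarithmically with the number of users. Jeon and Jung [10] obtained a non-vanishing ergodic rate by scheduling subsets of users, and [11] studies power allocation. These are long-term averages, in which the horizon grows before the number of users does. Khisti, Hern and Narayanan [12] bounded the modulo-sum capacity of a two-user erasure channel, with and without state feedback. To our knowledge, no earlier converse gives a power-independent ceiling when the current channels are perfectly known.

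The value $\frac12\log(1/p)$ also appears in mean-square stabilization over an erasure link [13], where rare long outages dominate a second moment. Our bound has a different cause and applies to typical runs.

We borrow several techniques. Repeated truncation and re-expansion of a residual resembles the algorithm of Lyubarskii and Vershynin [14]. Linear checksums of sums go back to Körner and Marton [15], and modular reduction with receiver side information appears in [16]. The near-invariance of a long sum under one more summand is familiar from entropic sumset theory [17]. Lemma 2 is a form of the entropy continuity studied in [18]. The new step in the converse is to reveal a few test workers' signals round by round and average over the logarithm of their number.

## III. System Model

### A. FL Model

A parameter server (PS) and $U$ workers minimize

$$F(\mathbf w)=\frac1U\sum_{i=1}^U F_i(\mathbf w),\qquad \mathbf w\in\mathbb R^D .$$

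Only worker $i$ knows $F_i$. Data-size weights are absorbed into the $F_i$. The minimizer is $\mathbf w^*$, and all logarithms are natural.

### B. Transmission Model

There are $T$ rounds of $n$ real channel uses each, called entries. Put $N=nT$. In [1], $n=D$. In entry $d$ of round $t$, the PS receives

$$Y_t^d=\sum_{i=1}^U X_{i,t}^d+Z_t^d,\qquad |X_{i,t}^d|\le a_{i,t}:=\sqrt P\,h_{i,t}. \tag{1}$$

The noises are independent standard Gaussians, $X_{i,t}^d$ is the received contribution of worker $i$, and $P$ is the peak power. The gains $h_{i,t}\ge0$ are i.i.d., with $\mathbb Eh^2<\infty$.

We generate $a_{i,t}$ as the quantile of its law at a uniform *rank* $\omega_{i,t}\in(0,1)$. The *public history* in round $t$ consists of shared randomness $\zeta$, all ranks up to and including round $t$, and all earlier outputs.

A **protocol** lets $X_{i,t}^d$ be any function of worker $i$'s data and the public history that obeys (1). The PS forms its answer from all ranks, all outputs and $\zeta$. This model allows free broadcasts, centralized scheduling and arbitrary coding. Only future gains are unknown.

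A **selection protocol** also chooses scaling factors $b_t^d\ge1$ from the public history and obeys

$$|X_{i,t}^d|\le b_t^d\,\mathbf 1\{a_{i,t}\ge b_t^d\}. \tag{2}$$

This is the entry-wise front end of [1], with normalized symbols and any code placed on top. The condition $b_t^d\ge1$ keeps a full-scale symbol at or above the noise level.

Define the excluded fraction and the best balance between selection and noise by

$$p(b)=\Pr\{a<b\},\qquad R^*(P)=\inf_{b\ge1}\big\{p(b)+b^{-2}\big\}. \tag{3}$$

## IV. The Convergence Limits of FL Over the Air

### A. The Optimal Exponent

**Assumption 1 (losses).** Each $F_i$ is twice differentiable. The global loss satisfies $\mu\mathbf I\preceq\nabla^2F\preceq L\mathbf I$ with $\mu>0$, its Hessian is $L'$-Lipschitz, and $\|\mathbf w^*\|\le1$. No bound on local gradients or their dissimilarity is imposed.

**Assumption 2 (many workers).** The quantities $n,D,P,\mu,L,L'$ and the fading law are fixed while $U\to\infty$. For some fixed $\epsilon>0$, the horizon satisfies $\log^{10}U\le T\le U^{1-\epsilon}$.

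The upper limit says that training ends before the PS could poll every worker once, which is the regime that motivates aggregation over the air.

An exponent $E$ is *achievable* if there are protocols whose outputs satisfy

$$\sup_{F_1,\dots,F_U}\Pr\{F(\hat{\mathbf w})-F(\mathbf w^*)>e^{-ET}\}\to0 .$$

Let $E^*(P)$ be the supremum of achievable exponents. Let $E^*_{\rm sel}(P)\le E^*(P)$ be the supremum for selection protocols. By Markov's inequality, upper bounds on these exponents also apply to the expected loss gap used in [1].

**Theorem 1.** *Adopt Assumptions 1 and 2.*

*(a) If $\Pr\{h=0\}=p\in(0,1)$, then $E^*(P)\le\frac nD\log\frac1p$ for every $P$, and*

$$\lim_{P\to\infty}E^*(P)=\lim_{P\to\infty}E^*_{\rm sel}(P)=\frac nD\log\frac1p .$$

*If moreover $h\in\{0,1\}$, then for all large $P$,*

$$p\le e^{-DE^*(P)/n}\le p+\frac{100\log^2P}{P}.$$

*(b) If $c_1x^\alpha\le\Pr\{h^2<x\}\le c_2x^\alpha$ for $0<x\le1$, with $c_1,c_2,\alpha>0$, then as $P\to\infty$,*

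$$E^*_{\rm sel}(P)=\frac nD\Big(\frac{\alpha}{1+\alpha}\log P+O(\log\log P)\Big).$$

*In both cases $E^*_{\rm sel}(P)\sim\frac nD\log(1/R^*(P))$.*

The upper bounds are proved in Section IV-C and the lower bounds in Section V-B.

### B. The Selection Inequality

Consider a *summation task*. The workers hold independent uniform elements $\theta_i$ of a finite abelian group $\mathcal G$, and the PS must output $\sum_i\theta_i$. We take a sequence of protocols with $U,N\to\infty$, a fixed law of $a$, and vanishing error probability. Here $n$ and $\mathcal G$ may vary with $U$.

**Theorem 2.** *Fix $p_0>0$. Suppose that numbers $p_t^d\in[p_0,1]$ are determined by the public history, and that $X_{i,t}^d=0$ whenever $\omega_{i,t}<p_t^d$. Then*

$$\log|\mathcal G|\le\frac12\,\mathbb E\sum_{t,d}\log\frac1{p_t^d}+o(N) \tag{4}$$

*in each of the following cases:*

*(i) The protocol is arbitrary, and $nN\le U^{1-\epsilon}$ for some fixed $\epsilon>0$.*

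*(ii) The protocol is uncoordinated, and $n,T$ are arbitrary. Uncoordinated means that each worker uses only its own input, its own ranks so far and $\zeta$, and that the $p_t^d$ depend only on $\zeta$.*

*In both cases the decoder knows all ranks.*

*Proof.* See Appendices A and B. ∎

The idea is to add a few test workers to a large background. Adding their inputs without their signals raises the joint entropy of the sum and the received signal by almost $\log|\mathcal G|$. Adding their complete signals as well removes almost all of this increase. In any one entry, however, the excluded test workers look like a smaller random sample of test workers. The entropy removed by that entry is therefore at most the difference of one function evaluated at two sample sizes. These differences telescope on a logarithmic scale.

The usual cut-set argument supplies the complementary noise constraint.

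**Lemma 1.** *For a summation task, with $b_t^d=\infty$ if (2) is not imposed,*

$$\log|\mathcal G|\le\frac12\,\mathbb E\sum_{t,d}\log\big(1+\min\{a_{1,t},b_t^d\}^2\big)+o(N). \tag{5}$$

*In particular, $\log|\mathcal G|=O(N)$.*

*Proof.* Condition on $\zeta$, all ranks and all inputs except $\theta_1$. By Fano's inequality, the outputs carry at least $(1-o(1))\log|\mathcal G|-\log2$ nats about $\theta_1$. Given also the earlier outputs, $Y_t^d$ has variance at most $1+\min\{a_{1,t},b_t^d\}^2$. The chain rule and the Gaussian entropy bound give (5). ∎

### C. Upper Bounds in Theorem 1

Let $E>0$ be achievable and put $Q=\lfloor e^{ET/2}/U^2\rfloor$. Draw each $\theta_i$ uniformly from $\{0,\dots,Q-1\}^D$ and set

$$F_i(\mathbf w)=\frac\mu2\Big\|\mathbf w-\frac{\theta_i}{Q\sqrt D}\Big\|^2 .$$

Assumption 1 holds. Different integer sums give minimizers at least $1/(UQ\sqrt D)$ apart. For large $U$, a loss gap of at most $e^{-ET}$ therefore identifies the sum. This solves the summation task in $\mathcal G=\mathbb Z_Q^D$, where $\log|\mathcal G|=DET/2-o(T)$. Case (i) of Theorem 2 applies, with $\epsilon/2$ in place of $\epsilon$.

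For (a), every protocol admits the choice $p_t^d=p$. Inequality (4) gives $DE/n\le\log(1/p)$.

For (b), let $P\ge1$ and take $p_t^d=p(b_t^d)\ge p(1)>0$. Put $u_t^d=\log\min\{(b_t^d)^2,P\}$ and $\bar u=N^{-1}\mathbb E\sum_{t,d}u_t^d$. We have

$$p_t^d\ge c_1e^{-\alpha(\log P-u_t^d)},\qquad 1+\min\{a_{1,t},b_t^d\}^2\le2e^{u_t^d}\max\{1,h_{1,t}^2\}.$$

Hence (4) and (5) give, with constants independent of $P$,

$$DE/n\le\alpha(\log P-\bar u)+O(1),\qquad DE/n\le\bar u+O(1).$$

Adding $\alpha$ times the second inequality to the first yields $DE/n\le\frac\alpha{1+\alpha}\log P+O(1)$. ∎

## V. Attaining the Limits by Joint Selection and Coding

### A. Exact Summation

Fix a scaling factor $b\ge b_0$, where $b_0$ is a large absolute constant. Assume that

$$\tilde R(b):=p(b)+400\,b^{-2}\log^2b<1 .$$

The code turns each input into a long vector of digits and sends that vector repeatedly. Each worker keeps the part it could not deliver. Random rotations spread this residual over many rounds, so that every worker's residual shrinks at nearly the same rate.

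For integer inputs in $[0,e^k)$, set

$$r=n\lceil\log^2U\rceil,\quad q=\lceil e^{k/r}\rceil,\quad \Delta=4\sqrt{\log b},\quad v=\frac{b^2}{64\log b},$$

$$\vartheta=p(b)+\frac{300\log^2b}{b^2},\quad \lambda=\log\frac1\vartheta,\quad M=\Big\lceil\frac2\lambda\log(4Uq\sqrt r)\Big\rceil .$$

**Algorithm 1 (summation by rotated residuals).**

1. Worker $i$ writes its input in base $q$ as a digit vector $\mathbf m_i\in\{0,\dots,q-1\}^r$ and sets $\mathbf z_{i,0}=\sqrt v\,\mathbf m_i/q$.
2. For each epoch $l=0,\dots,M-1$, a public uniformly random orthogonal matrix $\mathbf O_l$ is drawn, and worker $i$ does the following.
   - It assigns the coordinates of $\boldsymbol\xi=\mathbf O_l\mathbf z_{i,l}$ to the entries of the next $r/n$ rounds.
   - If its current amplitude is at least $b$ and the coordinate has magnitude at most $b/2$, it sends the nearest multiple of $\Delta$. Otherwise it sends zero. Call the transmitted vector $\mathbf x_{i,l}$.
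   - It sets $\mathbf z_{i,l+1}=\vartheta^{-1/2}\mathbf O_l^{\mathsf T}(\boldsymbol\xi-\mathbf x_{i,l})$.
3. The PS recovers the exact vectors $\sum_i\mathbf x_{i,l}$ by rounding its outputs and correcting errors with a checksum. The checksum is itself a shorter summation task, specified in Appendix C.
4. The PS obtains $\sum_i\mathbf m_i$, and hence the sum of the inputs, by rounding
$$\frac q{\sqrt v}\sum_{l<M}\vartheta^{l/2}\mathbf O_l^{\mathsf T}\sum_i\mathbf x_{i,l}.$$

**Theorem 3.** *Fix $n$, the law of $a$, and $b\ge b_0$ with $\tilde R(b)<1$. For large $U$ and $1\le k\le U$, Algorithm 1 is an uncoordinated selection protocol that sums any integers in $[0,e^k)$ with error probability at most $U^{-2}$. It uses at most*

$$\frac{2k}{n\log(1/\tilde R(b))}+O(\log^4U)$$

*rounds.*

*Proof.* See Appendix C. ∎

### B. From Summation to Learning

**Proposition 1.** *Under Assumptions 1 and 2, $E^*_{\rm sel}(P)\ge\frac nD\log(1/\tilde R(b))$ for every $b\ge b_0$ with $\tilde R(b)<1$.*

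*Proof.* Suppose the workers hold real numbers whose average is known to have magnitude at most $A$. Each worker rounds its number to an integer multiple of $Ae^{-\kappa}$, where $\kappa\ge0$, and reduces that integer modulo $\lceil4Ue^\kappa\rceil$. The sum of the unreduced integers has magnitude at most $Ue^\kappa+U/2$, so its residue determines it. One call to Theorem 3, with $k=\kappa+\log U+O(1)$, thus gives the average within $Ae^{-\kappa}$. The individual numbers may be arbitrarily large.

Put $\nu=\log^5U$. The PS broadcasts an iterate $\mathbf w$ and maintains a bound $\varrho\ge\|\mathbf w-\mathbf w^*\|$, starting from $\mathbf w=\mathbf 0$ and $\varrho=1$. Then $\|\nabla F(\mathbf w)\|\le L\varrho$.

First, it runs gradient descent with step $1/L$ and gradient error at most $\mu\varrho/2$. Each step takes $O(\log^4U)$ rounds and multiplies $\varrho$ by $1-\mu/(2L)$. After $O(\log^9U)=o(T)$ rounds, $\varrho\le e^{-\nu}$.

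Second, it estimates the Hessian once, with $\kappa=\nu$, in $O(\nu)$ rounds. The estimate $\hat{\mathbf A}$ is within $O(e^{-\nu})$ of every Hessian in the ball of radius $e^{-\nu}$ about $\mathbf w^*$.

Third, it repeats $\mathbf w^+=\mathbf w-\hat{\mathbf A}^{-1}\hat{\mathbf g}$, where $\hat{\mathbf g}$ estimates the gradient with $\kappa=\nu$. Write $\nabla F(\mathbf w)=\bar{\mathbf A}(\mathbf w-\mathbf w^*)$, where $\bar{\mathbf A}$ is the average Hessian along the segment. Then

$$\mathbf w^+-\mathbf w^*=\hat{\mathbf A}^{-1}\big[(\hat{\mathbf A}-\bar{\mathbf A})(\mathbf w-\mathbf w^*)+\nabla F(\mathbf w)-\hat{\mathbf g}\big].$$

Each step multiplies $\varrho$ by $O(e^{-\nu})$ and takes at most $(1+o(1))\,2D\nu/(n\log(1/\tilde R(b)))$ rounds. The loss gap is at most $L\varrho^2/2$, and the total failure probability is at most $TU^{-2}$. ∎

**Lower bounds in Theorem 1.** For (a), the choice $b=P^{1/4}$ gives $\tilde R(b)\to p$. If $h\in\{0,1\}$, the choice $b=\sqrt P$ gives $\tilde R(b)=p+100P^{-1}\log^2P$. For (b), the choice $b^2=P^{\alpha/(1+\alpha)}$ gives $\tilde R(b)=O(P^{-\alpha/(1+\alpha)}\log^2P)$. Finally, (3) gives $R^*\to p$ in (a) and $R^*=\Theta(P^{-\alpha/(1+\alpha)})$ in (b). ∎

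**Remark 1 (Optimality).** One fixed threshold is optimal to leading order, so adapting it by round or by entry gives no first-order gain. The objective (3) has the same two ingredients as that of [1]. Its noise term, however, is measured against one worker's amplitude rather than the total amplitude of all selected workers.

**Remark 2 (Implementation).** Algorithm 1 uses only each worker's own current gain and shared randomness. We have not optimized its constants or its decoding complexity.

## VI. Examples and Analysis

The table compares the cut-set bound of Lemma 1 with Theorem 1, for $n=D$ and large $P$.

| Channel | Cut-set bound on the exponent | Optimal exponent | Optimal among |
|---|---|---|---|
| On-off, blocked with probability $p$ | $(1-p)\log(1+P)$ | $\log(1/p)-o(1)$ | all protocols |
| Rayleigh or Rician | $\sim\log P$ | $\sim\frac12\log P$ | selection protocols |
| Nakagami with shape $\alpha$ | $\sim\log P$ | $\sim\frac\alpha{1+\alpha}\log P$ | selection protocols |

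For example, if workers are blocked 10% of the time, no fixed power yields more than one decimal digit of the loss per round. High power approaches this rate.

For the expected loss with $n=D$, a bound of this size can be read off from the event that some worker is never heard. That event has probability at most $Up^T\to0$. Theorem 1 shows that the ceiling persists when all such rare events are ignored, and that it scales with $n/D$.

## VII. Conclusion

With many workers and causal channel knowledge, a channel use with excluded fraction $p$ is worth at most $\frac12\log(1/p)$ nats, and this value is attained as the power grows. Balancing this limit against noise gives the optimal high-power convergence exponent of FL over the air.

Three questions remain open here: the exact exponent at finite power, the converse for continuous fading without restriction (2), and the limits of coordinated protocols when $nN$ exceeds $U$.

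## Appendix A: Two Entropy Lemmas

We write $H$ for discrete entropy. We write $\mathsf H$ for entropy with respect to Lebesgue measure, or to counting measure times Lebesgue measure on $\mathcal G\times\mathbb R^N$. Besides Fano's and Pinsker's inequalities, we use three standard facts.

- **(F1)** If $\xi_1,\dots,\xi_U$ are independent and $B$ is an independent uniform $k$-subset, then $I(\xi_B;Y\mid B)\le\frac kU I(\xi_1,\dots,\xi_U;Y)$. This is Han's inequality [19].
- **(F2)** A law on $\{0,1\}^k$ with divergence $\kappa$ from the uniform law can be coupled with it at expected Hamming distance at most $\sqrt{k\kappa/2}$ [20].
- **(F3)** Two laws on at most $e^K$ points at total variation distance $d$ have entropies within $dK+\log2$. This follows from Fano's inequality and a maximal coupling.

**Lemma 2.** *Let $S\in\mathcal G\times\mathbb R^N$ be a finitely valued vector plus independent nondegenerate Gaussian noise. Let $X$ be finitely valued, possibly dependent on $S$, and supported on a set $\mathcal E$ of real coordinates, with variance at most $\beta^2$ in each. If $G$ is an independent standard Gaussian vector on $\mathcal E$, then for $\tau>0$,*

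$$|\mathsf H(S+X+\tau G)-\mathsf H(S+\tau G)|\le|\mathcal E|\,\beta/\tau .$$

*Proof.* Assume $\beta>0$. Let $G'$ be an independent Gaussian vector on $\mathcal E$ with variance $\beta\tau$ per coordinate. Put $A=S+\tau G$ and $B=A+X+G'$, so that $\mathsf H(A+X)\le\mathsf H(B)$. Since $A$ and $B$ agree outside $\mathcal E$, the chain rule gives

$$\begin{aligned}
\mathsf H(B)-\mathsf H(A)&=\mathsf H(B_{\mathcal E}\mid A)-\mathsf H(A_{\mathcal E}\mid B)\\
&\le\mathsf H(X_{\mathcal E}+G')-\mathsf H(\tau G\mid\tau G+G')\\
&\le\frac{|\mathcal E|}2\log\frac{(\beta^2+\beta\tau)(\tau^2+\beta\tau)}{\beta\tau^3}
=|\mathcal E|\log\Big(1+\frac\beta\tau\Big).
\end{aligned}$$

In the second line, the subtracted term was conditioned further on $(S,X)$. Exchanging $S$ and $S+X$ gives the other direction. ∎

Now suppose that all $p_t^d$ lie in a fixed finite set $\{\pi_0>\dots>\pi_J\}\subset(0,1]$. A **test system** with $m$ test workers consists of a random environment $\Gamma$ and the following vectors, which are independent given $\Gamma$:

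- a finitely valued background $W=(W_{\mathcal G},W_{\mathbb R})\in\mathcal G\times\mathbb R^N$;
- vectors $V_l=(\tilde\theta_l,x_l(\tilde\theta_l))$ for $l=1,\dots,m$, with each $\tilde\theta_l$ uniform on $\mathcal G$;
- noise $Z'\sim\mathcal N(0,\varsigma^2\mathbf I)$ on the real coordinates.

The environment determines the protocol's numbers $p_t^d$, the maps $x_l$, and ranks $\tilde\omega_{l,t}$ that are marginally uniform. Each $x_l$ obeys the amplitude and silence constraints for its ranks. Let $V_l^t$ be $V_l$ with all signals after round $t$ set to zero.

We require three properties as $U\to\infty$ with $m$ fixed.

- **(P1) Decodability.** $H(W_{\mathcal G}\mid W_{\mathbb R}+Z',\Gamma)\le\delta N+o(N)$.
- **(P2) Absorption.** $\mathsf H(W+\sum_lV_l+Z'\mid\Gamma)-\mathsf H(W+Z'\mid\Gamma)=o(N)$.
- **(P3) Fresh ranks.** Some function $\Sigma_t$ of $\Gamma$ determines $(p_t^d)_d$ and the conditional laws of $W,V_1^{t-1},\dots,V_m^{t-1}$. The law of $(\Sigma_t,\tilde\omega_{1,t},\dots,\tilde\omega_{m,t})$ is within total variation $\delta_t$ of the law in which these ranks are i.i.d. uniform and independent of $\Sigma_t$. Moreover, $T^{-1}\sum_t\delta_t\to0$.

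**Lemma 3.** *Fix $\varsigma>0$ and $\delta\ge0$. If a test system satisfying (P1)–(P3) exists for every fixed $m$, then*

$$\log|\mathcal G|\le\frac12\,\mathbb E\sum_{t,d}\log\frac1{p_t^d}+\delta N+o(N).$$

*Proof.* Fix a large $m$ and put

$$s_0=\frac{\log m}m,\qquad \tau=\sqrt m\log m,\qquad \ell=\frac12\log\Big(1+\frac{\tau^2}{\varsigma^2}\Big).$$

Let $A=A(s)$ contain each test worker independently with probability $s$. Write $V_A^t=\sum_{l\in A}V_l^t$ and $S(V)=W+V+Z'$. Define

$$\Phi_t(s)=\mathsf H\big(S(V_A^t)\mid\Gamma,A\big).$$

*Step 1: the total decrease.* If $A\ne\emptyset$, then $V_A^0$ is uniform on $\mathcal G\times\{0\}$. Adding it raises $\mathsf H(W+Z'\mid\Gamma)$ by exactly $\log|\mathcal G|-H(W_{\mathcal G}\mid W_{\mathbb R}+Z',\Gamma)$. For $s\ge s_0$, we have $\Pr\{A\ne\emptyset\}\ge1-1/m$.

Adding independent vectors cannot lower entropy, so (P2) gives $\Phi_T(s)\le\mathsf H(W+Z'\mid\Gamma)+o(N)$. With (P1), uniformly for $s\in[s_0,1]$,

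$$\Phi_0(s)-\Phi_T(s)\ge(1-1/m)(\log|\mathcal G|-\delta N)-o(N). \tag{6}$$

*Step 2: one round.* Fix $t$ and the values of $\Gamma$ and $A$. Let $\mathcal E_j$ be the set of entries of round $t$ with $p_t^d=\pi_j$. Let $G$ be an independent standard Gaussian vector on the entries of this round. Write $G_j$, $G_{\ge j}$ and $G_{>j}$ for its restrictions to the corresponding classes. Define

$$c_j(V)=\mathsf H(S(V)+\tau G_{\ge j})-\mathsf H(S(V)+\tau G_{>j})=I\big(G_j;S(V)+\tau G_{\ge j}\big).$$

By data processing, $0\le c_j(V)\le|\mathcal E_j|\,\ell$, and $c_j$ cannot increase when an independent vector is added to $V$. Telescoping over $j$ gives

$$\mathsf H(S(V))=\mathsf H(S(V)+\tau G)-\sum_jc_j(V). \tag{7}$$

Let $\beta^2$ be the sum of the squared amplitudes of the $m$ test workers in round $t$. Their signals are independent given $\Gamma$, so any partial sum has variance at most $\beta^2$ per entry. Lemma 2 and (7) give

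$$\mathsf H(S(V_A^{t-1}))-\mathsf H(S(V_A^t))\le\frac{n\beta}\tau+\sum_j\big[c_j(V_A^t)-c_j(V_A^{t-1})\big]. \tag{8}$$

Put $A_j=\{l\in A:\tilde\omega_{l,t}<\pi_j\}$. These workers are silent on $\mathcal E_0,\dots,\mathcal E_j$. Thus $V_{A_j}^t-V_{A_j}^{t-1}$ is supported where $G_{>j}$ is present. Data processing, followed by Lemma 2 for each of the two terms of $c_j$, yields

$$c_j(V_A^t)\le c_j(V_{A_j}^t)\le c_j(V_{A_j}^{t-1})+2n\beta/\tau. \tag{9}$$

Define $\gamma_{t,j}(s)=\mathbb E\,c_j(V_{A(s)}^{t-1})$. The quantity $c_j(V_{A_j}^{t-1})$ is a function of $(\Sigma_t,A_j)$ with values in $[0,n\ell]$. With fresh uniform ranks, $A_j$ would have the law of $A(\pi_js)$ and be independent of $\Sigma_t$. Hence (P3) gives

$$\mathbb E\,c_j(V_{A_j}^{t-1})\le\gamma_{t,j}(\pi_js)+n\ell\delta_t .$$

Also $\mathbb E\beta\le\sqrt{m\mathbb Ea^2}$. With $C=(2J+3)\sqrt{\mathbb Ea^2}$, inequalities (8) and (9) therefore imply

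$$\Phi_{t-1}(s)-\Phi_t(s)\le\sum_j\big[\gamma_{t,j}(\pi_js)-\gamma_{t,j}(s)\big]+\frac{Cn}{\log m}+(J+1)n\ell\delta_t. \tag{10}$$

*Step 3: averaging over sample sizes.* Since $0\le\gamma_{t,j}\le\ell\,\mathbb E|\mathcal E_j|$,

$$\int_{s_0}^1\big[\gamma_{t,j}(\pi_js)-\gamma_{t,j}(s)\big]\frac{ds}s
=\int_{\pi_js_0}^{s_0}\gamma_{t,j}\frac{ds}s-\int_{\pi_j}^1\gamma_{t,j}\frac{ds}s
\le\ell\,\mathbb E|\mathcal E_j|\log\frac1{\pi_j}.$$

Sum (10) over $t$, integrate against $ds/s$, divide by $\log(1/s_0)$, and use (6). This gives

$$(1-1/m)(\log|\mathcal G|-\delta N)\le\frac{\ell}{\log(1/s_0)}\,\mathbb E\sum_{t,d}\log\frac1{p_t^d}+\frac{CN}{\log m}+o(N).$$

The expected sum is $O(N)$, and $\ell/\log(1/s_0)\to1/2$ as $m\to\infty$. Divide by $N$, let $U\to\infty$, and then let $m\to\infty$. ∎

## Appendix B: Proof of Theorem 2

Fix $\eta>0$ and round each $p_t^d$ down to a power of $e^{-\eta}$. The silence constraint still holds, the values lie in a fixed finite set, and the right side of (4) grows by at most $\eta N/2$. Since $\eta$ is arbitrary, it suffices to construct test systems with $\delta$ arbitrarily small.

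### A. Case (ii)

Let $W=\sum_{i=1}^U(\theta_i,X_i)$, $Z'=Z$ and $\delta=0$. Each test worker runs the encoder of an independent uniformly chosen worker, with a fresh input and fresh ranks. Let $\Gamma$ contain $\zeta$, the chosen indices and all ranks.

Fano's inequality gives (P1). Property (P3) holds with $\delta_t=0$ if $\Sigma_t$ is $\Gamma$ without the test workers' ranks from round $t$ onward.

For (P2), add the test workers one at a time. By data processing, the total increase is at most $m\,I(V_1;W+V_1+Z\mid\Gamma)$. Removing from $W$ the worker that $V_1$ imitates can only increase this information, and the resulting sum has the law of the original system. By (F1), the increase is at most

$$\frac mU I(\theta_1,\dots,\theta_U;W+Z\mid\Gamma)\le\frac mU\Big[\log|\mathcal G|+\frac N2\log(1+U\mathbb Ea^2)\Big]=o(N).$$

### B. Case (i)

Feedback makes the inputs dependent given the outputs, and a scheduler can make the code depend on every rank. We address both problems with a background whose description is too short to reveal much about a typical rank.

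*Step 1: discretization.* Round every signal toward zero to the grid $U^{-2}\mathbb Z$ and clip it to $[-U,U]$. This preserves the constraints. Some amplitude exceeds $U$ with probability at most $T\mathbb Ea^2/U=o(1)$. Otherwise, for any given history, each noiseless output changes by at most $1/U$. The chain rule then bounds the divergence between the two output laws by $N/(2U^2)$. Thus the error probability changes by $o(1)$, and the right side of (4) by $o(N)$.

We work with the modified protocol and put

$$K=\log|\mathcal G|+N\log(7U^4)=O(N\log U),\qquad \Lambda=\lceil N\log^4U\rceil=o(U).$$

All noiseless vectors below lie in a fixed set of at most $e^K$ points. Also $I(\theta_1,\dots,\theta_U;Y\mid\zeta,\omega)\le K$.

*Step 2: construction.* Generate each input as $\theta_i=\theta_i^{\sigma_i}$, where $\Theta_i=(\theta_i^0,\theta_i^1)$ is a pair of independent uniform elements and $\sigma_i$ is a fair bit. Let $\Pi_t$ consist of $\zeta$ and all ranks and outputs through round $t$.

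Let $x_i(\theta)$ list the signals that worker $i$ would send with input $\theta$ on seeing the realized public histories. The map $x_i$ is determined by $\Pi_T$. Put

$$v_i(\theta)=(\theta,x_i(\theta)),\qquad u_i=v_i(\theta_i^1)-v_i(\theta_i^0).$$

Choose an independent uniform $\Lambda$-subset $B$ of the workers and independent uniform indices $i_1,\dots,i_m$. Define

$$\Gamma_0=(\Pi_T,B,\Theta_B),\qquad \Gamma=(\Gamma_0,i_1,\dots,i_m),$$

$$W=\sum_{i\in B}\sigma_i'u_i,\qquad V_l=v_{i_l}(\tilde\theta_l),\qquad \tilde\omega_{l,t}=\omega_{i_l,t},$$

where the bits $\sigma'_i$ and the inputs $\tilde\theta_l$ are fresh and uniform. Fix $\varsigma\in(0,1)$, and let $Z'$ be fresh noise of variance $\varsigma^2$ per entry.

*Step 3: property (P1).* Split the true noise as $Z=Z_1+Z_2$, with independent parts of variances $\varsigma$ and $1-\varsigma$. Let $(M_B,X_B)=\sum_{i\in B}v_i(\theta_i)$ and $S=X_B+Z_1$. The map $(Z_1,Z_2)\mapsto(S,Y)$ is triangular with unit Jacobian. Given $(\zeta,\omega,B)$, the joint density of $(\Theta_B,\sigma_B,\theta_{B^c},S,Y)$ is therefore

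$$\Pr(\Theta_B,\sigma_B)\,\varphi_1\big(S-X_B(\theta_B,Y)\big)\cdot\Pr(\theta_{B^c})\,\varphi_2\big(Y-S-X_{B^c}(\theta_{B^c},Y)\big),$$

where $\varphi_1,\varphi_2$ are the two noise densities. Hence $\sigma_B$ and $\theta_{B^c}$ are independent given $(S,\Gamma_0)$. Fano's inequality gives

$$H(M_B\mid S,\Gamma_0)=H(M_B\mid S,\Gamma_0,\theta_{B^c})\le H\Big(\sum_i\theta_i\Bigm|\Pi_T\Big)=o(N).$$

Next we replace $Z_1$ by the fresh noise. The variables $(\sigma_B,Z',\Gamma_0)$ depend on $Z_1$ only through $Z$, so

$$\begin{aligned}
H(M_B\mid X_B+Z',\Gamma_0)&\le o(N)+I(\sigma_B;S\mid X_B+Z',\Gamma_0)\\
&\le o(N)+\mathsf H(Z_1-Z')-\mathsf H(Z_1\mid Z)\\
&=o(N)+\frac N2\log\frac{1+\varsigma}{1-\varsigma}.
\end{aligned} \tag{11}$$

Finally we replace the true bits by fresh ones. By (F1),

$$I(\sigma_B;\Gamma_0)\le I(\theta_B;Y\mid B,\zeta,\omega)\le\Lambda K/U .$$

By (F2) and Jensen's inequality, we can couple $\sigma_B$ and $\sigma'$, given $\Gamma_0$ and independently of $Z'$, so that the expected fraction of differing bits is $f\le\sqrt{K/(2U)}$. Here $f\le U^{-\epsilon/3}$ for large $U$. Therefore

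$$H(\sigma_B-\sigma')=O\big(\Lambda U^{-\epsilon/3}\log U\big)=o(N).$$

Given this difference and $\Gamma_0$, the vectors $W$ and $(M_B,X_B)$ are known translates of each other. Thus (11) implies (P1) with $\delta=\frac12\log\frac{1+\varsigma}{1-\varsigma}$.

*Step 4: property (P2).* Given $\Gamma_0$, let $d(u)$ be the total variation distance between the laws of $W$ and $W+u$. The function $d$ is subadditive.

Let $j$ be uniform outside $B$, and put $B'=B\cup\{j\}$. For fixed vectors $u_i$ and fresh bits, (F1) gives

$$\sum_{i\in B'}I\Big(\sigma_i';\sum_{i'\in B'}\sigma'_{i'}u_{i'}\Big)\le K.$$

By Pinsker's inequality, the term with $i=j$ is at least $d(u_j)^2/2$. Given $B'$ and all the vectors, $j$ is uniform in $B'$. Hence $\mathbb E\,d(u_j)\le\sqrt{2K/\Lambda}$.

Again by (F1), $I(\Theta_j;\Gamma_0,j)\le K/(U-\Lambda)$. Replacing $\Theta_j$ by a fresh pair therefore changes the expectation by at most $\sqrt{K/(U-\Lambda)}$. Making $j$ uniform over all workers changes it by at most $\Lambda/U$. Consequently, if $V_l'$ is a conditionally independent copy of $V_l$,

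$$\mathbb E\,d(V_l-V_l')=O(\log^{-3/2}U).$$

Put $V=\sum_lV_l$. By subadditivity and convexity, the conditional law of $W+V$ is within expected total variation $O(m\log^{-3/2}U)$ of a translate of the law of $W$. Data processing and (F3) now give

$$I(V;W+V+Z'\mid\Gamma)\le H(W+V\mid\Gamma)-H(W\mid\Gamma)\le O(mK\log^{-3/2}U)+\log2=o(N).$$

The left side is the difference in (P2).

*Step 5: property (P3).* Let $\mathcal W$ be the list $(u_i)_{i\in B}$ without its indices. It determines the law of $W$, and $H(\mathcal W)\le\Lambda K$. Write $\mathbf p_t=(p_t^d)_d$ and take

$$\Sigma_t=(\Pi_{t-1},\mathcal W,\mathbf p_t,i_1,\dots,i_m).$$

By causality, $\Sigma_t$ determines the laws of the $V_l^{t-1}$.

Let $\omega_t$ be the vector of all ranks in round $t$. It is independent of $\Pi_{t-1}$, so

$$\kappa_t:=I(\omega_t;\Pi_{t-1},\mathcal W,\mathbf p_t)\le I(\omega_t;\mathcal W\mid\Pi_{t-1})+n\log(J+1).$$

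The chain rule gives $\sum_tI(\omega_t;\mathcal W\mid\Pi_{t-1})\le H(\mathcal W)$. Therefore

$$\frac1T\sum_t\kappa_t\le\frac{\Lambda K}T+n\log(J+1)=O(nN\log^5U)=o(U).$$

The indices $i_l$ are distinct except with probability at most $m^2/U$. By (F1) and Pinsker's inequality, we may take $\delta_t=m^2/U+\sqrt{m\kappa_t/(2U)}$. The average of these numbers tends to zero, which proves (P3).

Lemma 3 now applies. Letting $\varsigma\to0$ and $\eta\to0$ gives (4). ∎

## Appendix C: Proof of Theorem 3

Constants may depend on $n$, $b$ and $p(b)$. For $b\ge b_0$ we have $\Delta\le b$, so every transmitted symbol satisfies (2).

*Step 1: residuals stay bounded.* Suppose $\|\mathbf z_{i,l}\|^2\le rv$. Given the past, $\boldsymbol\xi$ has the law of $\|\mathbf z_{i,l}\|\,\mathbf g/\|\mathbf g\|$, where $\mathbf g$ is standard Gaussian and independent of the gains in this epoch.

Except with probability $e^{-\Omega(r)}$, we have $\|\mathbf g\|^2\ge r/(1+b^{-2})$. Then $\xi_j^2\le(1+b^{-2})vg_j^2$, and $|\xi_j|>b/2$ implies $g_j^2>8\log b$. Let $t(j)$ be the round that carries coordinate $j$. It follows that

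$$\|\boldsymbol\xi-\mathbf x_{i,l}\|^2\le\frac{r\Delta^2}4+(1+b^{-2})\,v\sum_{j=1}^rg_j^2\Big(\mathbf 1\{a_{i,t(j)}<b\}+\mathbf 1\{g_j^2>8\log b\}\Big).$$

Grouped by round, the sum has $r/n$ i.i.d. subexponential terms, and its mean is at most $r(p(b)+b^{-2})$. By Bernstein's inequality it is at most $r(p(b)+2b^{-2})$, except with probability $e^{-\Omega(r)}$.

Since $\Delta^2/(4v)=256\,b^{-2}\log^2b$, we obtain $\|\boldsymbol\xi-\mathbf x_{i,l}\|^2\le\vartheta rv$. Hence $\|\mathbf z_{i,l+1}\|^2\le rv$. The bound holds initially, and $r\ge\log^2U$ permits a union bound over all workers and epochs.

*Step 2: reconstruction.* The update rule gives

$$\mathbf z_{i,0}=\sum_{l<M}\vartheta^{l/2}\mathbf O_l^{\mathsf T}\mathbf x_{i,l}+\vartheta^{M/2}\mathbf z_{i,M}.$$

The vector in step 4 of Algorithm 1 is therefore within $Uq\sqrt r\,\vartheta^{M/2}\le1/4$ of $\sum_i\mathbf m_i$, so rounding is correct. The number of entries used is

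$$N_1=rM\le2k/\lambda+O(\log^3U).$$

*Step 3: the checksum.* Write all signals of worker $i$ as $\Delta\mathbf s_i$, with $\mathbf s_i\in\mathbb Z^{N_1}$. Rounding $Y/\Delta$ gives $\sum_i\mathbf s_i+\mathbf f$, where the coordinates of $\mathbf f$ are i.i.d. roundings of $Z/\Delta$. Gaussian tail bounds give $\mathbb E|f_j|\le2b^{-2}$. Thus $\|\mathbf f\|_1\le3b^{-2}N_1$, except with probability $e^{-\Omega(N_1)}$.

For $0<x<1$, we have $\sum_{\mathbf f\in\mathbb Z^{N_1}}x^{\|\mathbf f\|_1}=\big(\frac{1+x}{1-x}\big)^{N_1}$. Taking $x=b^{-2}$ shows that at most $\exp(7N_1b^{-2}\log b)$ integer vectors satisfy this norm bound.

Put $\chi=8b^{-2}\log b$. Choose a prime $Q\in[e^{\chi N_1},2e^{\chi N_1}]$ and a public uniform vector $\mathbf c\in\mathbb Z_Q^{N_1}$. The workers next sum the integers $\langle\mathbf c,\mathbf s_i\rangle\bmod Q$. This reveals $\langle\mathbf c,\mathbf f\rangle\bmod Q$ to the PS.

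For large $U$, distinct candidates for $\mathbf f$ are distinct modulo $Q$, so each wrong candidate matches the checksum with probability $1/Q$. The PS therefore identifies $\mathbf f$, except with probability $e^{-\Omega(N_1)}$.

*Step 4: recursion.* The checksum task has size

$$k'=\chi N_1+\log2\le(2\chi/\lambda)\,k+O(\log^3U).$$

We have $\vartheta e^{2\chi}\le\vartheta+4\chi\le\tilde R(b)<1$, and hence $\lambda-2\chi\ge\log(1/\tilde R(b))>0$. Apply Steps 1–3 recursively and decode in reverse order. After $O(\log U)$ stages, the remaining task has $O(\log^3U)$ bits. Summing the geometric series, these stages use at most

$$\frac{2k}{\lambda-2\chi}+O(\log^4U)\le\frac{2k}{\log(1/\tilde R(b))}+O(\log^4U)$$

entries.

*Step 5: the last task.* Sum each binary digit separately. Let $r_0=\lceil C'\log U\rceil$, and allot $\lceil2r_0/(1-p(b))\rceil$ rounds to each digit. A worker sends $b$ times its digit in the first entry of the first $r_0$ rounds in which $a_{i,t}\ge b$.

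Every worker finds $r_0$ such rounds, except with probability $Ue^{-\Omega(r_0)}$. The sum of the first-entry outputs then equals $br_0$ times the digit sum, plus Gaussian noise of variance $O(r_0)$. For large $C'$, the digit sum is wrong with probability at most $U^{-3}$. This task takes $O(\log^4U)$ rounds in total.

A union bound over all stages and digits gives error probability at most $U^{-2}$. No worker has used a channel output or another worker's gain. ∎
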